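# Dependency-Aware Online Caching in Sorted Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

In dependency-aware caching, an item may be cached only together with the items it depends on, and the cost is the number of fetches. The hardware that motivates this problem also requires each item to be stored *after* its dependencies, so one fetch may displace the whole cache. We ask what this order costs when every write to one of the $k$ slots is charged.

First, we show that any online sequence of fetches and evictions that respects a directed acyclic graph can be carried out in sorted order with $O(\log k)$ amortized writes each, deterministically and without a spare slot. With $e<k$ spare slots, the optimal cost is $\Theta(1+\log\frac{k}{e+1})$. The lower bound holds offline and for two chains.

Second, for caching without bypassing, we give a randomized algorithm that is $O(\log k)$-competitive against the oblivious adversary, even if the adversary may ignore the order. This is asymptotically optimal already for classic paging.

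These bounds count writes and not computation. Our algorithms run in polynomial time on rooted forests. On arbitrary graphs, we obtain polynomial time at the price of one more factor of $\log k$.

## 1 Introduction

Caching algorithms usually decide only which items to keep, since all slots of the cache are alike. This is also the view taken in *dependency-aware caching*, studied for trees by Bienkowski et al. [3] and for directed acyclic graphs by Dallot, Jafari Fesharaki, Pacut and Schmid [4]. There, the cached set must be closed under dependencies and each fetch costs one. Without bypassing, the optimal randomized competitive ratio is $\Theta(\log k)$ [4].

In the application behind this model, dependencies also restrict *where* an item may be stored (see Section 1.1). Every item must come after its dependencies, and moving an item takes a write, just as fetching it does. Does the logarithmic ratio survive when these moves are counted?

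```
b1 b2 a1 a2 a3   --- request a4, four writes --->   b1 a1 a2 a3 a4
b1 a1 a2 a3 b2   --- request a4, one write  ---->   b1 a1 a2 a3 a4
b1 a1 a2 a3 a4   --- request a5, five writes --->   a1 a2 a3 a4 a5
```

**Figure 1.** Two chains in $k=5$ slots. Each $a_{i+1}$ depends on $a_i$, and each $b_{i+1}$ on $b_i$. Every line shows a single fetch.

Figure 1 shows the difficulty. An eviction frees a slot in the middle of the array, while the new item may have to go at the end. We cannot keep all candidates for eviction near the end, as there may be many, and one eviction can expose many more. Nor can we leave gaps, because the requests may need all $k$ slots.

Our main result is that the ratio $O(\log k)$ survives for every dependency graph. The reason is a structural fact. Every feasible cache has a sorted arrangement with a *reserve* of at most $3t$ items, such that the gaps left by any $t$ evictions can be closed by moving reserve items only. Moreover, a reserve for $2t$ can be turned cheaply into a reserve for $t$, so reserves can be maintained at all scales at once.

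### 1.1 Motivation: Rule Order in Packet Classification

Switches cache forwarding rules in ternary content-addressable memory (TCAM) [10]. A rule depends on the overlapping rules of higher priority. A TCAM returns the first matching entry, so these rules must be both present and stored earlier. Installing a rule can therefore force many moves, during which lookups are suspended [15]. Our model treats each such reorganization as one operation and charges for the entries it writes.

### 1.2 Related Work

For classic paging, the optimal ratio is $k$ for deterministic algorithms [13] and $\Theta(\log k)$ for randomized ones [5]. Dallot et al. [4] obtain the ratios $k$ and $2H_{\min\{k,\ell\}}$ under dependencies, where $\ell$ is the width of the dependency order and $H_m$ is the $m$-th harmonic number. They and Bienkowski et al. [3] also study bypassing. Neither paper charges for relocating cached items. Our phases, and our lower bound on the optimum, follow the marking analysis of Fiat et al. [5] and its use in [4].

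TCAM updates have a large literature, including the algorithms of Shah and Gupta [12], RuleTris [14], and the order-theoretic treatment of He et al. [6]. The general guarantee that we know of comes from displacing items along one dependency chain. It is $O(h)$ writes per insertion, where $h$ is the length of the longest chain, and $h$ can be as large as $k$. Pacut et al. [11] give competitive algorithms for linked lists with precedence constraints, where one pays for access depth and adjacent swaps.

List labeling keeps a *totally* ordered set in an array under arbitrary insertions and deletions. With linearly many spare slots, it admits $O(\log^2 k)$ amortized moves [9], and nearly logarithmic cost with randomization [1]. In our problem the order is partial, only maximal items come and go, and the array may be full. Rebuilding at geometrically growing scales is a classical idea, which we take from Hennie and Stearns [7] and from Bentley and Saxe [2].

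### 1.3 Contributions

First, we consider the *layout problem*, in which another algorithm chooses the fetches and evictions. Our deterministic algorithm Reserve spends $O(1+\log\frac{k}{e+1})$ amortized writes per step with $e<k$ spare slots, whatever the graph (Theorem 6). This is optimal even offline. Without spare slots, amortization is necessary, as a single replacement can require $\Omega(\sqrt k)$ writes (Theorem 8).

Next, we consider caching without bypassing and without spare slots. Chain displacement combined with [4], or flushing a full cache, gives the ratio $O(\min\{k,h\log k\})$. Reserve combined with [4] gives $O(\log^2k)$. Our algorithm BatchMark makes the two logarithms add, and is $O(\log k)$-competitive against an oblivious adversary that ignores the order (Theorem 12). A deterministic version has ratio $O(\min\{k,\ell\}+\log k)$. Against this benchmark, both ratios are tight over the graphs of width at most $\ell$, for every $\ell\ge2$ (Theorems 13 and 14).

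Finally, we address running time. Reserve solves a knapsack problem with precedence constraints, which takes polynomial time on rooted forests. For arbitrary graphs, we give a polynomial-time version that loses a factor $O(\log k)$ (Theorem 15).

## 2 Organization

Section 3 defines the model. Section 4 solves the layout problem, and Section 5 applies the solution to caching. Section 6 treats running time.

## 3 Preliminaries

### 3.1 Model

The items are the nodes of a finite directed acyclic graph $G$. We write $T(v)$ for the set of items reachable from $v$, including $v$, and we assume $|T(v)|\le k$ and $k\ge2$. If $u\in T(v)$, then $v$ is an *ancestor* of $u$. In particular, every item is its own ancestor. A set is *closed* if it contains $T(v)$ for each of its items $v$.

The cache is an initially empty array of $k$ slots. Each cached item occupies one slot. A configuration is *valid* if, for every cached $v$, the other items of $T(v)$ are in earlier slots. An algorithm may pass from any valid configuration to any other. It pays one *write* for every slot that receives an item it did not hold before. Erasing is free; charging for it would at most double the cost.

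In the *caching problem*, requests arrive online and each requested item must be brought into the cache. Let $\mathrm{OPT}$ be the optimal offline number of fetches in the model of [4], where the cache is any closed set of at most $k$ items. This is at most the optimal number of writes. Our upper bounds therefore also hold against an optimum that obeys the order.

In the *layout problem*, closed sets $I_0=\emptyset,I_1,I_2,\dots$ of size at most $k$ arrive online, and consecutive sets differ in one item. After *step* $i$, the array must hold $I_i$ in a valid configuration. Here we allow $k+e$ slots, where $0\le e<k$.

### 3.2 Notation

Fix a numbering $\tau$ of the items in which dependencies come first. The *width* $\ell$ is the largest number of items none of which is reachable from another.

Let $I$ be a closed set of $n$ items. A *layout* $\pi$ of $I$ is a valid placement of $I$ in the slots $1,\dots,n$. We write $\pi[s]$ for the set of items in its first $s$ slots. The distance $\operatorname{dist}(\pi,\pi')$ between two configurations is the number of items that are not placed identically in both, including the items present in only one. It satisfies the triangle inequality and bounds the writes needed to pass between them.

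A *top set* of $I$ is a set $D\subseteq I$ such that $I\setminus D$ is closed. Unions of top sets are top sets. A *$t$-scenario* of $I$ is a top set with at most $t$ items, that is, a possible outcome of at most $t$ evictions. For $X\subseteq I$, let

$$g_t(X)=\min\{\,|X\setminus D| : D\text{ is a $t$-scenario of } I\,\}.$$

Adding an item to $X$ increases $g_t(X)$ by $0$ or $1$.

## 4 Keeping a Given Cache Sorted

### 4.1 The Deterministic Algorithm Reserve

The algorithm is built on the following notion.

**Definition 1.** Let $\pi$ be a layout of a closed set $I$ of $n$ items. A set $A\subseteq I$ is a *$t$-reserve* for $\pi$ if there are closed sets $\emptyset=E_0\subseteq E_1\subseteq\dots\subseteq E_n=I$ such that, for every $s$:

- (i) $\pi[s]\subseteq E_s\subseteq\pi[s]\cup A$;
- (ii) $E_s=I$ or $g_t(E_s)\ge s$.

One can think of $E_s$ as the items available for the first $s$ slots when only $A$ may move. Condition (ii) says that enough of them survive any $t$ evictions. A $t$-reserve is also a reserve for smaller parameters. The whole set $I$ is a $t$-reserve for every $t$, with $E_s=I$ for $s\ge1$.

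We use two procedures. *Update* (Lemma 3) spends part of a reserve to follow a change of the cached set. *Shrink* (Lemma 5) turns a $2t$-reserve into a $t$-reserve of at most $3t$ items.

Let $J=\lceil\log_3k\rceil$ and $t_j=2\cdot3^j$. For each level $j=0,\dots,J$, Reserve remembers a layout $\pi_j$ of a recent cache, with a $t_j$-reserve $A_j$ of at most $3t_j$ items. All are initially empty. Level $j$ is rebuilt every $3^j$ steps from a copy of level $j+1$. Without spare slots, the array holds $\pi_0$.

**Algorithm 1: Reserve**
```
when step i arrives:
    for j = J, J-1, ..., 0 such that 3^j divides i:
        if j = J:  π_J := I_i in increasing τ;   A_J := I_i
        else:      (π_j, A_j) := Shrink(Update(π_{j+1}, A_{j+1}, I_i), t_j)
    write π_0 to the array
```

### 4.2 Proof for the Cost of Reserve

Both procedures use a standard fact about scheduling unit jobs with release times and deadlines (compare [8]).

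**Lemma 2.** Let $|I|=n$, and let $L_0\subseteq\dots\subseteq L_n=I$ and $\emptyset=U_0\subseteq\dots\subseteq U_n=I$ be closed sets with

$$|L_s\setminus U_r|\le s-r\qquad\text{for all }0\le r\le s\le n. \tag{1}$$

Then $I$ has a layout $\pi$ with $L_s\subseteq\pi[s]\subseteq U_s$ for all $s$.

*Proof.* Give each item $v$ the window of slots from $\min\{s:v\in U_s\}$ to $\min\{s:v\in L_s\}$. It is nonempty by (1) with $r=s$. The items whose windows lie within the slots $r+1,\dots,s$ are those of $L_s\setminus U_r$. A union of windows splits into disjoint intervals, so (1) implies Hall's condition. Hence the items can be assigned to distinct slots in their windows.

Suppose that $u\in T(v)$ is placed after $v$. As all the sets are closed, the window of $u$ starts no later and ends no later than that of $v$. So we may swap the two items. A swap increases $\sum_v\tau(v)\cdot\mathrm{slot}(v)$, so repeated swaps end in a layout. ∎

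#### 4.2.1 Using a Reserve

**Lemma 3 (Update).** Let $A$ be a $t$-reserve for a layout $\pi$ of $I$. Let $I'$ be closed, with $d=|I\setminus I'|\le t$. Then $I'$ has a layout $\pi'$ for which $A'=(A\cap I')\cup(I'\setminus I)$ is a $(t-d)$-reserve, and in which all items of $I'\setminus A'$ keep their slots.

*Proof.* First assume $I'\subseteq I$. Put $D=I\setminus I'$ and $n'=|I'|$. Define $U_s=E_s\setminus D$ for $s\le n'$. Define $L_s=\pi[s]\setminus D$ for $s<n'$, and $L_{n'}=I'$.

As $D$ is a $t$-scenario, (ii) gives $|U_s|\ge s$ for all $s\le n'$. This shows that $U_{n'}=I'$ and that (1) holds for $s=n'$. For $s<n'$, (1) follows from $L_s\setminus U_r\subseteq\pi[s]\setminus\pi[r]$. Let $\pi'$ be the layout given by Lemma 2.

Consider an item $v\in I'\setminus A$ in slot $p$ of $\pi$. By (i), $v\notin E_{p-1}$. Since $v\in E_{n'}$, we have $p\le n'$. Thus $v\in L_p\setminus U_{p-1}$, and $v$ keeps its slot.

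The sets $U_s$ certify the new reserve. Condition (i) holds because $\pi'[s]\subseteq U_s$ and $U_s\setminus A\subseteq L_s\subseteq\pi'[s]$. Condition (ii) holds because the union of $D$ with a $(t-d)$-scenario of $I'$ is a $t$-scenario of $I$.

In general, apply the above to $K=I\cap I'$, and append $I'\setminus I$ in increasing $\tau$. Keep $U_0$ and every $U_s\ne K$, and use $I'$ for all other indices $s\le|I'|$. Condition (i) holds since the appended items are in $A'$. Condition (ii) holds since a scenario of $I'$ meets $K$ in a scenario of $K$ with the same parameter. ∎

#### 4.2.2 Shrinking a Reserve

Each prefix of the array has its own worst scenario, and we cannot afford to reserve all of them. The next lemma shows that it is enough to follow two scenarios at a time.

**Lemma 4.** Let $F_1\subseteq\dots\subseteq F_n\subseteq I$ be closed sets. There are a set $B\subseteq I$ with $|B|\le3t$ and $2t$-scenarios $W_1,\dots,W_n$ of $I$ such that, for every $s$,

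$$W_s\cap F_s\subseteq B,\qquad F_s\setminus W_s\text{ is closed},\qquad |F_s\setminus W_s|\le g_t(F_s).$$

*Proof.* Start with $D_{-1}=D_0=\emptyset$ and scan $s=1,\dots,n$. Let $D_i$ be the latest scenario chosen. If $|F_s\setminus(D_{i-1}\cup D_i)|>g_t(F_s)$, choose a $t$-scenario $D_{i+1}$ that attains $g_t(F_s)$, and put $X_{i+1}=F_s$. In either case, let $W_s$ be the union of the two scenarios that are now the latest. This gives the second and third properties.

Suppose that $D_1,\dots,D_q$ were chosen. If $q=0$, take $B=\emptyset$. Otherwise put $X_0=\emptyset$, $X_{q+1}=I$, and

$$B_i=(D_{i-1}\cup D_i)\cap X_{i+1}\quad(0\le i\le q),\qquad B=\bigcup_i B_i .$$

While $D_i$ is the latest scenario, we have $F_s\subseteq X_{i+1}$. This gives the first property.

To bound $|B|$, let $c_i=|D_i\cap X_i|\le t$ for $0\le i\le q$, and let $c_{q+1}=2t$. Then $|B_i|\le c_{i+1}$. For $i=q$ this is trivial, and for $i<q$ it is the reason why $D_{i+1}$ was chosen. Both $B_{i-1}$ and $B_i$ contain $D_{i-1}\cap X_{i-1}$, and $B_0=\emptyset$. Therefore

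$$|B|\le\sum_{i=1}^q|B_i\setminus B_{i-1}|\le\sum_{i=1}^q(c_{i+1}-c_{i-1})\le c_{q+1}+c_q\le3t.\qquad∎$$

Moving a new reserve towards the end of the array brings other items forward, and these may be evicted too. We handle this by fixing the new sets of available items before we choose the new layout.

**Lemma 5 (Shrink).** Let $A$ be a $2t$-reserve for a layout $\pi$ of $I$. Then $I$ has a layout $\pi'$ with a $t$-reserve $B$ such that $|B|\le3t$ and all items outside $A\cup B$ keep their slots.

*Proof.* Let $E_0,\dots,E_n$ certify $A$. Let $\lambda$ be a layout of $I$ in which every $E_s$ is a prefix. Define

$$F_s=\pi[s]\cup\lambda[b_s],$$

where $b_0=0$ and $b_s$ is the least $b\ge b_{s-1}$ for which $\pi[s]\cup\lambda[b]$ equals $I$ or has $g_t\ge s$. The sets $F_s$ are closed and nested, and they satisfy (ii).

We also have $g_t(F_s)\le s$. If $b_s=b_{s-1}$, this follows by induction, as $F_s$ has at most one item more than $F_{s-1}$. Otherwise it follows from the minimality of $b_s$.

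Apply Lemma 4 to obtain $B$ and the scenarios $W_s$. For $s<n$, let $L_s$ be the smallest closed set that contains $F_s\setminus B$. Let $L_n=I$. For $1\le s<n$, Lemma 4 gives

$$L_s\subseteq F_s\setminus W_s\qquad\text{and}\qquad|F_s\setminus W_s|\le s .$$

We verify (1) with $U_r=E_r$. It is trivial for $s=0$, and for $s=n$ it follows from $|E_r|\ge r$. Let $1\le s<n$ and $r\le s$. Both $E_r$ and $\lambda[b_s]$ are prefixes of $\lambda$, so there are two cases.

- If $\lambda[b_s]\subseteq E_r$, then $L_s\setminus E_r\subseteq\pi[s]\setminus\pi[r]$, which has $s-r$ items.
- Otherwise $E_r\subsetneq F_s$, so $E_r\ne I$. As $W_s$ is a $2t$-scenario, (ii) gives $|E_r\setminus W_s|\ge r$. Hence $|L_s\setminus E_r|\le|F_s\setminus W_s|-|E_r\setminus W_s|\le s-r$.

Lemma 2 now gives a layout $\pi'$ with $L_s\subseteq\pi'[s]\subseteq E_s$. An item outside $A\cup B$ in slot $p$ of $\pi$ lies in $L_p\setminus E_{p-1}$, so it keeps its slot.

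Finally, the sets $F_s\cup\pi'[s]$ certify that $B$ is a $t$-reserve for $\pi'$. They satisfy (i) because $F_s\setminus B\subseteq L_s\subseteq\pi'[s]$. They satisfy (ii) because they contain $F_s$. ∎

#### 4.2.3 Bounding the Number of Writes

**Theorem 6.** For every dependency graph and $0\le e<k$, a deterministic online algorithm serves any $N$ steps of the layout problem with $O\big(N(1+\log\frac{k}{e+1})\big)$ writes.

*Proof.* When level $j<J$ is rebuilt, level $j+1$ is at most $2\cdot3^j=t_j$ steps old. It has a $3t_j$-reserve, so Update leaves a $2t_j$-reserve and Shrink applies. The resulting $\pi_j$ differs from $\pi_{j+1}$ only on $A_{j+1}$, on $A_j$, and on at most $t_j$ fetched or evicted items. So $\operatorname{dist}(\pi_j,\pi_{j+1})\le9t_j+3t_j+t_j=26\cdot3^j$. Level $j$ is rebuilt whenever level $j+1$ is, so after every step

$$\operatorname{dist}(\pi_{j'},\pi_j)\le13\cdot3^j\qquad\text{for all } j'\le j. \tag{2}$$

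Let $e=0$, and consider a step whose highest rebuilt level is $j$. If $j<J$, then $\pi_{j+1}$ is unchanged, so by (2) the old and the new $\pi_0$ are at distance at most $78\cdot3^j$. If $j=J$, their distance is at most $2k\le2\cdot3^J$. There are at most $N/3^j$ such steps. The total distance travelled by $\pi_0$ is thus at most $78N(J+1)$.

For general $e$, let $j_0=\lfloor\log_3(e+1)\rfloor$. At the steps divisible by $3^{j_0}$, write $\pi_{j_0}$ to the array. Between two of them there are at most $e$ steps. In these, erase the evicted items and put the fetched items into successive spare slots. This is valid and adds $O(1)$ amortized writes per step. The argument above now involves only the levels $j_0,\dots,J$. ∎

In particular, any algorithm for the model of [4], with or without bypassing, can be run in sorted memory at $O(\log k)$ times its cost.

We will also use that a *single* change of any size is cheap.

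**Lemma 7.** After step $i$, every closed set $I'$ of at most $k$ items has a layout within distance $63\,|I_i\triangle I'|$ of $\pi_0$.

*Proof.* Let $d=|I_i\triangle I'|$. The cases $d=0$ and $d>k$ are trivial. Otherwise take the least $j$ with $3^j\ge d$, so that $j\le J$. The set held by level $j$ differs from $I'$ in at most $3^j+d\le t_j$ items. Lemma 3 gives a layout of $I'$ within distance $|A_j|+t_j\le8\cdot3^j$ of $\pi_j$. By (2), it is within distance $21\cdot3^j\le63d$ of $\pi_0$. ∎

### 4.3 A Lower Bound for Two Chains

Take two chains $a_1,\dots,a_k$ and $b_1,\dots,b_k$, as in Figure 1. In a *sweep*, the array holds

$$S_i=\{a_1,\dots,a_i\}\cup\{b_1,\dots,b_{k-i}\}$$

at successive moments $i=0,\dots,k$.

**Theorem 8.** With $e<k$ spare slots, every sweep takes at least $k(H_{k+e}-H_e-2)$ writes. With $e=0$, some transition from $S_i$ to $S_{i+1}$ takes at least $\sqrt{2k}-4$ writes.

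*Proof.* At each moment, charge $1/p$ to the item in the $p$-th slot from the end, if there is one. The total charge is at least $(k+1)(H_{k+e}-H_e)$. If $a_x$ is in that slot at moment $i$, then $a_{x+1},\dots,a_i$ come after it, so $0\le i-x<p$. Thus $a_x$ is in that slot at no more than $p$ moments, and the same holds for each $b_y$. Every pair of an item and a slot therefore collects a charge of at most one. Each charged pair needs a write, except for the $k$ initial ones. This proves the first claim.

Now let $e=0$, and suppose that every transition takes at most $w$ writes. The slot of an item is its index plus the number of items of the other chain before it. So an item that stays in its slot keeps the same items before it. Each of the $k(k-1)/2$ pairs $(a_x,b_y)$ with $x+y\le k$ is cached from moment $x$ to moment $k-y$, and one of three things happens.

- $a_x$ precedes $b_y$ at moment $x$. Then $b_y$ was written in the preceding transition.
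- $b_y$ precedes $a_x$ at moment $k-y$. Then $a_x$ is written in the following transition.
- The two change order in some transition. Then both are written in it.

One transition accounts for at most $2w+w^2/4$ pairs. Hence $(k-1)/2\le2w+w^2/4$, which gives the second claim. ∎

A sweep consists of $2k$ steps and needs at least $k$ writes. Sweeps can be repeated back and forth, and $H_{k+e}-H_e\ge\ln\frac{k}{e+1}$. Hence Theorem 6 is tight for every $e<k$, even for offline algorithms.

## 5 Dependency-Aware Caching in Sorted Memory

We now choose the evictions ourselves, in an array of exactly $k$ slots.

### 5.1 The Randomized Algorithm BatchMark

BatchMark works in phases. On a request $v$, it marks the items of $T(v)$ in increasing $\tau$. Let $M$ be the set of marked items. When a $(k+1)$-st item would be marked, a new phase starts: $M$ becomes the *old set* $I$, the marks are cleared, and the current request is processed again from its beginning. In the first phase, $I=\emptyset$. Marked items outside $I$ are called *clean*.

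A copy of Reserve follows only the old sets. We call its layout $\pi_0$ of $I$ the *base* of the phase. Within a phase, missing items are appended to the array. When there is no room, BatchMark chooses a random top set $D$ of unmarked old items and switches to a layout without $D$ that is close to the base. This does not change the state of Reserve.

**Algorithm 2: BatchMark**
```
procedure MakeRoom:
    c := |M \ I| + 1;   V := I \ M
    X := a uniformly random subset of V of size min{3c, |V|};   D := X
    while some x in D has an ancestor y in I \ D:  replace x by y in D
    write the layout of (I \ D) ∪ M given by Lemma 7

when a request v arrives:
    for each unmarked w in T(v), in increasing τ:
        if |M| = k:
            pass to Reserve the evictions of I \ M in decreasing τ,
                and then the fetches of M \ I in increasing τ
            I := M;   M := ∅;   write the new base;   restart the for loop
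        if w is not cached and the array is full:  MakeRoom
        if w is not cached:  write w to the first empty slot
        add w to M
```

The set $M$ is always closed, and the cache contains $M$ and is contained in $I\cup M$. Appending $w$ is valid because its dependencies are marked. A request is restarted at most once, since $|T(v)|\le k$.

MakeRoom is never called in the first phase. When it is called, $|M|<k=|I|$, so $|V|=k-|M|+c-1\ge c$. Since $M$ is closed, $V$ is a top set of $I$. The while loop increases $\tau$, so it ends with a top set $D\subseteq V$ of size $|X|\ge c$. The new cache is closed and leaves $|D|-c+1\ge1$ slots empty.

### 5.2 Proof for the Competitiveness of BatchMark

Fix a request sequence. The phases and the order in which items are marked do not depend on the random choices. Let $C_p$ be the number of clean items of phase $p$. We have $C_p\ge1$, because the item that starts a phase is clean in it. Thus $c\le C_p+1\le2C_p$ throughout the phase.

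An *epoch* lasts from a call of MakeRoom to the next call or to the end of the phase.

#### 5.2.1 Upper Bound for the BatchMark Algorithm

**Lemma 9.** The total number of writes is $O\big(\sum_{\text{epochs}}|D|+\log k\cdot\sum_pC_p\big)$.

*Proof.* The cache chosen by MakeRoom differs from $I$ in $|D|+c-1\le2|D|$ items, and at most $|D|$ items are appended during the epoch. By Lemma 7, the array stays within distance $127|D|$ of the base during the epoch. By the triangle inequality, we may charge each epoch $O(|D|)$ for leaving the base, appending, and returning to the base. Likewise, we charge $O(C_1)$ to the first phase, whose base is empty.

It remains to pay for the moves between consecutive bases. Phase $p$ passes at most $2C_p$ steps to Reserve, so the bound on the distance travelled by $\pi_0$ in the proof of Theorem 6 finishes the argument. ∎

**Lemma 10.** The expected number of epochs in a phase is $O(\log k)$.

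*Proof.* Condition on the history before an epoch. Let $Y$ consist of the next $\lfloor|V|/6\rfloor$ items of $V$ to be marked in this phase, or of all such items if there are fewer. Call the epoch *lucky* if $|X\cap Y|<c$. Since $\mathbb E|X\cap Y|\le c/2$, the epoch is lucky with probability at least $1/2$.

Suppose that a lucky epoch is followed by another epoch of the same phase. Then $D\ne V$, as otherwise the cache would equal $M$ until the phase ends. So $|D|=3c$, and exactly $2c+1$ items were appended and marked during the epoch. Each of them is clean or belongs to $D$. If at least $c$ of them are clean, then $c$ has at least doubled.

Otherwise, more than $c$ items of $D$ were marked. The while loop gives a bijection that sends each item of $X$ to one of its ancestors in $D$. As $M$ is closed, more than $c$ items of $X$ are marked too. One of them lies outside $Y$, so more than a sixth of $V$ has been marked.

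Within a phase, $c$ never decreases and $|V|$ never increases, and both lie in $[1,k]$ at every call. Hence a phase has at most $\log_2k+\log_{6/5}k+1$ lucky epochs. The expected number of all its epochs is at most twice this. ∎

#### 5.2.2 A Lower Bound for the Offline Optimum

**Lemma 11.** $\sum_pC_p\le2\,\mathrm{OPT}$.

*Proof.* Let phase $p$ start during request number $r_p$. Put $r_0=0$, and if $q$ is the last phase, let $r_{q+1}$ be the number of the last request. For $p\ge2$, the requests $r_{p-1},\dots,r_{p+1}$ need at least $k+C_p$ distinct items. So the optimum makes at least $C_p$ fetches for the requests in $(r_{p-1},r_{p+1}]$. This also holds for $p=1$, since the cache starts empty. Each request lies in at most two of these intervals. ∎

#### 5.2.3 Bounding the Competitive Ratio

**Theorem 12.** For every dependency graph and every fixed request sequence, the expected number of writes of BatchMark is $O(\log k)\cdot\mathrm{OPT}$.

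*Proof.* In phase $p$ we have $|D|\le3c\le6C_p$. By Lemmas 9 and 10, the expected cost is $O(\log k)\sum_pC_p$. Now apply Lemma 11. ∎

### 5.3 A Lower Bound for Caching in Sorted Memory

If $G$ has no edges, the problem is classic paging. So no randomized algorithm beats the ratio $H_k$ on all graphs [5], even against an optimum that obeys the order. Against $\mathrm{OPT}$, the logarithm is needed already at width two, where the ratio in the model of [4] is constant.

**Theorem 13.** For two chains of length $k$, there are request sequences with arbitrarily large $\mathrm{OPT}$ on which every algorithm, even an offline one, makes $\Omega(\log k)\cdot\mathrm{OPT}$ writes.

*Proof.* For $i=0,\dots,k$, issue a block that repeats the pair of requests $a_i,b_{k-i}$ exactly $k^2$ times, omitting $a_0$ and $b_0$. Repeat such passes, exchanging the roles of the chains each time. After filling its cache, $\mathrm{OPT}$ pays at most $k$ per pass. An algorithm that never holds $S_i$ during block $i$ makes at least $k^2$ writes in that block. If this happens for no $i$, the algorithm performs a sweep, and Theorem 8 applies. ∎

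### 5.4 A Deterministic Version of BatchMark

Change MakeRoom so that $D$ consists of all items of $V$ that have at most $2c$ ancestors in $I$.

**Theorem 14.** This algorithm makes $O(\min\{k,\ell\}+\log k)\cdot\mathrm{OPT}$ writes. For every $\ell\ge2$, no deterministic online algorithm has an asymptotically better ratio against $\mathrm{OPT}$ on all graphs of width at most $\ell$.

*Proof.* The set $D$ is a top set of $I$. Distinct items with equally many ancestors in $I$ are not reachable from each other, so $|D|\le2c\min\{k,\ell\}$. If $V'\subseteq V$ is a top set of $I$, its last $\min\{2c,|V'|\}$ items in the order $\tau$ belong to $D$. In particular $|D|\ge c$, and Lemma 9 still applies.

Let $c'$ and $V'$ be the values at the next call in the same phase. The array is then full, and the missing old items are those of $D\cap V'$. So $|D\cap V'|=c'-1<|V'|$, which forces $c'-1\ge2c$. The values of $c$ in phase $p$ therefore sum to at most $4C_p$. Lemmas 9 and 11 give the upper bound.

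The term $\log k$ is necessary by Theorem 13. For the other term, let $m=\min\{k+1,\ell\}$ and use the graph from the lower bound in [4]: $m-1$ isolated items and a chain of $k+2-m$ items. One of its $m$ maximal items is always missing from the cache, and the adversary requests it. The optimum keeps the rest of the chain and evicts the maximal item needed furthest in the future. After filling its cache, it pays at most once per $m-1$ requests. ∎

## 6 Running Time

Apart from finding a scenario that attains $g_t(X)$, every operation above takes polynomial time. If $G$ is a rooted forest, a scenario is a set of at most $t$ nodes that contains the parent of each of its non-root nodes. The usual dynamic program over subtrees then finds the best one. For arbitrary graphs, we prepare for a larger and simpler family of scenarios.

**Theorem 15.** On arbitrary dependency graphs, the bounds of Theorems 6 and 12, multiplied by $O(\log k)$, can be achieved in time polynomial in $k$ and the size of $G$ per step or request.

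*Proof.* Let $Z$ be the top set of all items with at most $t$ ancestors in $I$. Redefine a $t$-scenario as any set of at most $t$ items of $Z$. Then

$$g_t(X)=|X|-\min\{t,|X\cap Z|\},$$

which is easy to compute and still grows by $0$ or $1$ when an item is added.

The proof of Lemma 3 uses three facts about scenarios, and all of them remain true. A top set of at most $t$ items is a $t$-scenario. The union of a top set $D$ with a $(t-|D|)$-scenario of $I\setminus D$ is a $t$-scenario of $I$. A scenario restricts to a scenario of any closed subset.

We now prove Lemma 4 with the weaker bound $|B|\le2t(1+\lceil\log_2t\rceil)$. Refine the given sets so that a closed set $F$ grows from $\emptyset$ by one item at a time. While $|F\cap Z|\le t$, take $W=F\cap Z$. When $|F\cap Z|$ reaches $t$, put $S=F\cap Z$. From then on, let $P\subseteq Z$ be the set of all ancestors in $F$ of the items of $S$. Initially $P=S$, and each step adds at most one item to $P$.

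Whenever $|P|=2t$, we have $|S|\ge2$, because an item of $Z$ has at most $t$ ancestors. Split $S$ as evenly as possible into two parts, and keep a part that has at least $t$ ancestors in $F$. Repeat this until $|P|<2t$. Thus $t\le|P|\le2t$ at all times. Let $W$ be the last $t$ items of $P$ in the order $\tau$. It is a $t$-scenario, $F\setminus W$ is closed, and $|F\setminus W|=g_t(F)$.

The set $S$ takes at most $1+\lceil\log_2t\rceil$ values, and for each value the sets $P$ are nested. So the union $B$ of all the sets $W$ has the claimed size.

The proof of Lemma 5 now goes through with this bound on $|B|$. Since $t_j=O(k)$, the reserves and the distances in Section 4.2.3 grow by a factor $O(\log k)$. Hence so do the bounds of Theorem 6, Lemma 9 and Theorem 12. ∎

## 7 Conclusions and Future Directions

In the worst case over dependency graphs, keeping a full cache in order costs $\Theta(\log k)$ amortized writes per fetch. Nevertheless, the optimal randomized competitive ratio without bypassing remains $\Theta(\log k)$.

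We leave two questions open. Can the ratio $O(\log k)$ be attained in polynomial time on every graph? And can the ratio $O(\log\ell)$ of [4] be recovered against an optimum that also obeys the order, a benchmark that Theorem 13 does not cover? We have not optimized constants or run experiments, and chain displacement may well be cheaper on shallow rule sets.
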